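# Generic Existence of Globally Optimal Direct Coupling Coherent Quantum Observers with Injective Output Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted mean square filtering problem with penalized back-action for a quantum harmonic oscillator and a directly coupled coherent observer. Vladimirov and Petersen characterized its stationary points by algebraic matrix equations. We show that these equations generically have a globally optimal solution, assuming that the plant energy matrix is positive definite, the observer output matrix is injective, and the plant frequencies have multiplicities less than the dimension $p$ of the estimation error. If $p\geqslant n+\nu-1$, where $n$ and $\nu$ are the plant and observer dimensions, then the optimal observer is generically unique and the cost has a positive definite Hessian there. Under the first two assumptions alone, the infimum is attained once uncoupled modes of infinite frequency are allowed, and a one-mode observer never needs such modes. Examples show that an optimal observer can fail to exist. For observers with autonomous estimation error dynamics, we prove existence for every penalty weight and, above an explicit threshold, uniqueness and global optimality of the known homotopy branch within that class.

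## 1 Introduction

Coherent quantum control and filtering replace measurement and classical signal processing by an interaction between quantum systems. The controller or observer is itself a physical system, so its state-space matrices are subject to realizability constraints [5]. These constraints make the coherent versions of linear quadratic Gaussian (LQG) control [7] and mean square filtering [6,9] nonconvex problems, to which the classical Riccati equation solutions do not apply.

One way to organise such an interaction is to couple the observer to the plant through a Hamiltonian, as proposed by Petersen [8]. Vladimirov and Petersen [10,13] formulated a coherent quantum filtering (CQF) problem for this architecture. It minimizes a discounted mean square of the estimation error, plus a back-action penalty, over the coupling and energy matrices of the observer. Their main theorem [13, Theorem 7] describes the stationary points in terms of two Gramians. They also gave a Lie-algebraic form of the equations and a homotopy method for observers with autonomous estimation error dynamics. Related methods were developed for classical Hamiltonian systems [11] and coherent LQG control [12].

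Stationarity conditions identify an optimal observer only if one exists. Here the admissible set is open and unbounded, and the cost can stay bounded as the observer energy matrix grows. In fact, the equations of [13] can have solutions while the problem has no minimizer (see Example 1). For classical full-order LQG control, the relation between stationarity and global optimality is well understood [15,16], but those results use convex reformulations or Riccati equations for an unconstrained controller. We are not aware of an earlier existence or uniqueness theorem for the CQF problem of [13].

The present paper provides such theorems for a plant with a positive definite energy matrix and an observer with an injective output matrix. We first show that a minimizing sequence can escape only through uncoupled observer modes of infinite frequency, and that an optimal one-mode observer always exists (Theorem 3). Our main result, Theorem 7, also assumes that the plant frequencies have multiplicities less than the error dimension $p$. This holds automatically for equally dimensioned plant and observer. For weights and initial observer moments outside an algebraic hypersurface, the escape is then impossible, and the equations of [13] have a globally optimal solution. If $p$ is at least the total dimension minus one, this minimizer is generically unique and nondegenerate. Finally, Theorem 8 shows that, for a sufficiently large penalty, the homotopy of [13] yields the global minimizer in its class.

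Generic uniqueness and second-order sufficiency under linear perturbations of a semialgebraic objective are known from [3,4]. We borrow from that literature the use of generic smoothness of the optimal value. Existence and generic properties were also studied by Baratchart [1] for rational $L^2$ approximation. These results do not give existence in our setting, where the infimum need not be attained and the data supply only structured perturbations. We obtain existence by showing that a mode of infinite frequency must satisfy one more optimality condition than it has parameters.

Section 2 sets up the problem, and Section 3 bounds the controllability Gramian. Section 4 describes the limits of minimizing sequences, and Section 5 derives their optimality conditions. Section 6 excludes two degeneracies, after which Section 7 proves the main theorem. Section 8 treats autonomous estimation error dynamics, and Section 9 concludes.

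## 2 Plant-observer system and coherent quantum filtering problem

We write $\mathbb S_m$ and $\mathbb A_m$ for the real symmetric and antisymmetric matrices of order $m$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\|\cdot\|$ is the operator norm. The symbol $J$ denotes $I\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, of the order required by the context.

As in [13], the plant and observer have vectors $X$ and $\xi$ of self-adjoint variables, of even dimensions $n$ and $\nu$. They form a vector $\mathcal X$ of dimension $N:=n+\nu$. After separate linear changes of $X$ and $\xi$, the commutation relations read $[\mathcal X,\mathcal X^\top]=iJ$. The dynamics are

$$
\dot{\mathcal X}=\mathcal A\mathcal X,\qquad 
\mathcal A:=J\begin{bmatrix}K&L\\L^\top&M\end{bmatrix},\qquad A:=JK. \tag{1}
$$

The plant energy matrix $K\succ0$ is fixed, so $A$ is diagonalizable with imaginary spectrum. An *observer* is a pair $(L,M)\in\mathbb R^{n\times\nu}\times\mathbb S_\nu$.

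The initial moments are $\Sigma:=\mathrm{Re}\,\mathbf E(\mathcal X(0)\mathcal X(0)^\top)=\mathrm{diag}(\Sigma_1,\Sigma_2)$. The uncertainty relation $\Sigma+\frac i2J\succcurlyeq0$ implies $\Sigma\succ0$, which is all we use.

We take the discount horizon $\tau$ of [13] as the unit of time. This multiplies $K,L,M$ by $\tau$ and divides the penalty weight $\lambda$ by $\tau^2$. An observer is *admissible* if $\mathcal A-\frac12I$ is Hurwitz. The CQF problem is to minimize

$$
\mathcal Z:=\int_0^\infty e^{-t}\,\mathbf E\big(E^\top E+\lambda\,\eta^\top\Pi\eta\big)\,dt,
\qquad E:=S_1X-S_2\xi,\quad \eta:=L\xi, \tag{2}
$$

over admissible observers. Here $\lambda>0$, $\Pi\succ0$ and $S:=[S_1\ \ {-S_2}]\in\mathbb R^{p\times N}$. We call $S_2$ the observer output matrix. Throughout, *optimal* means globally optimal.

The Gramians $\mathcal P$ and $\mathcal Q$ solve the algebraic Lyapunov equations

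$$
\mathcal A\mathcal P+\mathcal P\mathcal A^\top-\mathcal P+\Sigma=0, \tag{3}
$$

$$
\mathcal A^\top\mathcal Q+\mathcal Q\mathcal A-\mathcal Q+S^\top S+\mathrm{diag}(0,\lambda L^\top\Pi L)=0. \tag{4}
$$

With subscripts indicating the plant and observer blocks,

$$
\mathcal Z=\mathrm{Tr}(S\mathcal PS^\top)+\lambda\,\mathrm{Tr}(\Pi L\mathcal P_{22}L^\top)=\langle\mathcal Q,\Sigma\rangle. \tag{5}
$$

By Lyapunov's theorem, an observer is admissible if and only if (3) has a positive definite solution. We denote by $P_1$ the value of $\mathcal P_{11}$ for $L=0$. In this notation, [13, Theorem 7] states that an admissible observer is stationary if and only if $\mathcal E:=\mathcal Q\mathcal P$ satisfies

$$
J\mathcal E_{12}-\mathcal E_{21}^\top J=\lambda\Pi L\mathcal P_{22},\qquad 
J\mathcal E_{22}=\mathcal E_{22}^\top J. \tag{6}
$$

We fix $K,\Sigma_1,\lambda,p$ and regard $d:=(S_1,S_2,\Sigma_2,\Pi)$ as the *data*. They range over the open set $\mathfrak D_\nu$ defined by

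$$
\ker S_2=\{0\},\qquad \Sigma_2\succ0,\qquad \Pi\succ0,
$$

which requires $p\geqslant\nu$. Let $V_\nu(d)$, or simply $V(d)$, be the infimum of $\mathcal Z$. For $\nu=0$ there is only the empty observer, and $V_0=\mathrm{Tr}(S_1P_1S_1^\top)$.

Admissibility does not depend on $d$. The cost of a fixed observer is a polynomial in $d$ which majorizes $V$. Hence, wherever $V$ is differentiable, every optimal observer satisfies

$$
\partial_SV=2S\mathcal P,\qquad \partial_{\Sigma_2}V=\mathcal Q_{22},\qquad \partial_\Pi V=\lambda L\mathcal P_{22}L^\top. \tag{7}
$$

The group $\mathrm{Sp}(\nu):=\{g:gJg^\top=J\}$ has Lie algebra $J\mathbb S_\nu$. The change of variables $\xi\mapsto g\xi$ takes $(L,M)$ to $(Lg^{-1},g^{-\top}Mg^{-1})$ and $d$ to

$$
gd:=(S_1,S_2g^{-1},g\Sigma_2g^\top,\Pi).
$$

It preserves admissibility and cost, so $V(gd)=V(d)$.

## 3 Uniform bounds for the controllability Gramian

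The Hamiltonian structure gives bounds which hold however large $M$ is.

**Lemma 1.** *Every admissible observer satisfies*

$$
\mathrm{Tr}(\mathcal P^{-1}\Sigma)=N,\qquad \mathcal P\succcurlyeq\tfrac1N\Sigma. \tag{8}
$$

*For $d\in\mathfrak D_\nu$ and $c>0$, the admissible observers with $\mathcal Z\leqslant c$ form a closed subset of $\mathbb R^{n\times\nu}\times\mathbb S_\nu$, on which $L$, $\mathcal P$ and $\mathcal P^{-1}$ are bounded.*

**Proof.** Multiply (3) by $\mathcal P^{-1}$, take the trace and use $\mathrm{Tr}\,\mathcal A=0$. This gives the equality in (8). The inequality follows because the eigenvalues of $\mathcal P^{-1}\Sigma$ are positive.

If $\mathcal Z\leqslant c$, then $\mathrm{Tr}(L\mathcal P_{22}L^\top)$ is bounded by (5), and hence so is $L$ by (8). Since $KA+A^\top K=0$, pairing the plant block of (3) with $K$ gives

$$
\langle K,\mathcal P_{11}-\Sigma_1\rangle=2\mathrm{Tr}(KJL\mathcal P_{21})
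\leqslant2\|K\|\sqrt{\mathrm{Tr}\,\mathcal P_{11}\;\mathrm{Tr}(L\mathcal P_{22}L^\top)}.
$$

Thus $\mathcal P_{11}$ is bounded. Also,

$$
\mathrm{Tr}(S_2\mathcal P_{22}S_2^\top)\leqslant2c+2\mathrm{Tr}(S_1\mathcal P_{11}S_1^\top),
$$

so injectivity of $S_2$ bounds $\mathcal P_{22}$, and therefore $\mathcal P$.

If observers with $\mathcal Z\leqslant c$ converge, a subsequence of their Gramians converges to a solution of the limiting equation (3). This solution is positive definite by (8). The limiting observer is therefore admissible, with cost at most $c$. ∎

## 4 Observers with infinitely fast modes

A *split observer with $k$ fast modes*, where $0\leqslant k\leqslant\nu/2$, consists of a matrix $g\in\mathrm{Sp}(\nu)$ and an admissible observer $(L_0,M_0)$ of dimension $\nu-2k$.

To define its cost, pass to the data $gd$ and partition the variables into groups $0,\dots,k$. Group $0$ contains the plant variables and the first $\nu-2k$ observer variables. Each other group is one of the remaining conjugate pairs. Denote the corresponding blocks of $W:=S^\top S$ and $\Sigma$ by superscripts. The cost is

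$$
z:=\mathcal Z_0+\frac12\sum_{j=1}^k\mathrm{Tr}\,W^{jj}\;\mathrm{Tr}\,\Sigma^{jj}, \tag{9}
$$

where $\mathcal Z_0$ is the cost of $(L_0,M_0)$ for the data restricted to group $0$. The case $k=0$ describes ordinary observers.

Below, a tilde denotes the traceless part of a symmetric matrix of order two. Such a traceless matrix anticommutes with $J$.

**Lemma 2.** *Fix a split observer and distinct positive numbers $\omega_1,\dots,\omega_k$, and put $\omega_0:=0$. For every real $\epsilon\ne0$, the observer*

$$
L=[L_0\ \ 0],\qquad M=\mathrm{diag}\big(M_0,\tfrac{\omega_1}{\epsilon}I_2,\dots,\tfrac{\omega_k}{\epsilon}I_2\big)
$$

*is admissible. Its cost for the data $gd$ is $z+\epsilon h(\omega)+O(\epsilon^2)$ as $\epsilon\to0$, locally uniformly in $d$, where*

$$
h(\omega):=\sum_{j=1}^k\frac{\langle W^{jj},J\widetilde\Sigma^{jj}\rangle}{2\omega_j}
-2\sum_{0\leqslant j<l\leqslant k}\frac{\langle W^{jl},\omega_jJ\Sigma^{jl}+\omega_l\Sigma^{jl}J\rangle}{\omega_l^2-\omega_j^2}. \tag{10}
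$$

**Proof.** The matrix $\mathcal A$ is block diagonal, and its fast blocks have imaginary spectrum. This proves admissibility and splits (3) into independent block equations. Block $(0,0)$ and the penalty together contribute $\mathcal Z_0$.

For $j\geqslant1$, block $(j,j)$ gives $\mathrm{Tr}\,\mathcal P^{jj}=\mathrm{Tr}\,\Sigma^{jj}$ and

$$
\widetilde{\mathcal P}^{jj}=\big(I-\tfrac{2\omega_j}{\epsilon}J\big)^{-1}\widetilde\Sigma^{jj}
=\tfrac{\epsilon}{2\omega_j}J\widetilde\Sigma^{jj}+O(\epsilon^2).
$$

For $j<l$, the coefficient of $1/\epsilon$ in block $(j,l)$ is the operator $U\mapsto\omega_jJU-\omega_lUJ$. Its inverse is $U\mapsto(\omega_jJU+\omega_lUJ)/(\omega_l^2-\omega_j^2)$. Hence

$$
\mathcal P^{jl}=-\epsilon\,\frac{\omega_jJ\Sigma^{jl}+\omega_l\Sigma^{jl}J}{\omega_l^2-\omega_j^2}+O(\epsilon^2).
$$

Substitution into (5) proves the expansion. The remainder is bilinear in $(W,\Sigma)$, which gives the uniformity. ∎

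In particular, $z\geqslant V(d)$. We call a split observer optimal if equality holds.

**Theorem 3.** *Let $K\succ0$ and $d\in\mathfrak D_\nu$.*

*(a) An optimal split observer exists.*

*(b) If no split observer with $k\geqslant1$ is optimal, then all minimizing sequences are bounded, and the optimal observers form a nonempty compact set.*

*(c) If $\nu=2$, an optimal observer exists. It can be chosen with $L=0$ whenever a split observer with $k=1$ is optimal.*

**Proof.** By Lemma 1, the limit points of a minimizing sequence are optimal observers. For (a) and (b), it therefore suffices to construct an optimal split observer with $k\geqslant1$ from a minimizing sequence with $|M|\to\infty$. We omit the sequence index and pass to subsequences as needed.

Williamson's theorem [14] provides $g\in\mathrm{Sp}(\nu)$ such that $D:=g\mathcal P_{22}g^\top$ is diagonal and commutes with $J$. Its diagonal entries are the moduli of the eigenvalues of $J\mathcal P_{22}$. By Lemma 1, $D^{\pm1}$ are bounded, and hence so are $g^{\pm1}$.

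In the new variables, write $M=M_++M_-$, where $M_\pm:=\frac12(M\mp JMJ)$ respectively commute and anticommute with $J$. The observer block of (3) shows that $JMD+D(JM)^\top$ is bounded. Its part anticommuting with $J$ is $JM_-D+DJM_-$. Since $D$ is diagonal and uniformly positive definite, $M_-$ is bounded.

The matrix $M_+$ is the real form of a Hermitian matrix. An orthogonal symplectic transformation therefore makes it block diagonal, with scalar blocks of order two. We may assume that the last $k\geqslant1$ scalars tend to infinity in modulus and the others converge. We may also assume that $g$, $L$, $M_-$ and $\mathcal P$ converge.

Label the last $2k$ variables by $f$ and all other variables by $s$. Only the block $\mathcal A_{ff}$ is unbounded, and $\mathcal A_{ff}^{-1}\to0$. The $(s,f)$ block of (3) shows that $\mathcal P_{sf}\mathcal A_{ff}^\top$ is bounded, so $\mathcal P_{sf}\to0$. The $(s,s)$ block then converges to equation (3) for an observer $(L_0,M_0)$ of dimension $\nu-2k$. This observer is admissible because $\lim\mathcal P_{ss}\succ0$. The $(f,f)$ block gives

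$$
JM_{ff}\mathcal P_{ff}+\mathcal P_{ff}(JM_{ff})^\top-\mathcal P_{ff}+\Sigma_{ff}\to0. \tag{11}
$$

Apply Williamson's theorem again, to the fast variables only, so that $\mathcal P_{ff}=\mathrm{diag}(\pi_1I_2,\dots,\pi_kI_2)$. These transformations are also bounded and may be assumed convergent. The diagonal blocks of order two in $JM_{ff}$ are traceless, so (11) implies $2\pi_j-\mathrm{Tr}\,\Sigma^{jj}\to0$.

Consequently, the limiting cost $V(d)$ equals (9) plus a nonnegative penalty from the last $2k$ columns of $L$. The resulting split observer is optimal.

For (c), suppose a split observer with $k=1$ is optimal, and work with its data $gd$. Put $a:=\frac12\mathrm{Tr}\,\Sigma_2$, $L=0$ and $JM=\frac12(I-\Sigma_2/a)$. The last matrix is traceless, so $M$ is symmetric. Then $\mathcal P=\mathrm{diag}(P_1,aI_2)\succ0$ solves (3). This observer is admissible and has cost (9). ∎

Neither $\nu=2$ nor the injectivity of $S_2$ can be dropped from part (c).

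**Example 1.** Let $n=2$, $\nu=4$, $K=I_2$, $\Sigma=\mathrm{diag}(2I_2,I_2,3I_2)$ and $S=\Sigma^{1/2}$, with arbitrary $\lambda$ and $\Pi$. From $\mathcal P+4\mathcal P^{-1}\succcurlyeq4I$ and (8),

$$
\mathcal Z\geqslant\langle\Sigma,\mathcal P\rangle\geqslant4\mathrm{Tr}\,\Sigma-4N=24,
$$

and equality requires $\mathcal P=2I$. Equation (3) would then read $2(\mathcal A+\mathcal A^\top)=2I-\Sigma$. This is impossible, since the last diagonal blocks of order two have traces $0$ and $-2$.

However, the split observer with $k=2$ and $g=\frac1{\sqrt2}\left[\begin{smallmatrix}I_2&I_2\\-I_2&I_2\end{smallmatrix}\right]$ has cost $8+8+8=24$. Thus the infimum is $24$ and is not attained. Nevertheless, $L=0$, $M=0$ solves (6), with $\mathcal P=\mathcal Q=\Sigma$ and cost $28$. ▲

**Example 2.** Let $n=\nu=2$, $K=I_2$, $\Sigma=I_4$ and $S=\mathrm{diag}(1,1,2,0)$. If $x_1,\dots,x_4$ are the diagonal entries of $\mathcal P$, then (8) gives

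$$
\mathcal Z+4\geqslant x_1+x_2+4x_3+\sum_{j=1}^4x_j^{-1}>8.
$$

The observers with $L=0$ and $JM=\mathrm{diag}(-c,c)$, where $0<c<\frac12$, have cost $2+4/(1+2c)$. The infimum is therefore $4$ and is not attained. ▲

## 5 Conditions of optimality for a fast mode

Separate the last observer mode by writing

$$
S_2=[S_2'\ \ F],\qquad 
\Sigma_2=\begin{bmatrix}\Sigma_2'&Y\\Y^\top&\Phi\end{bmatrix},\qquad 
a:=\tfrac12\mathrm{Tr}\,\Phi,\qquad b:=\tfrac12|F|^2,
$$

where $F$ has two columns. Put $d':=(S_1,S_2',\Sigma_2',\Pi)\in\mathfrak D_{\nu-2}$.

Adjoining this mode as a fast mode to a split observer for $d'$ adds $2ab$ to the cost. By Theorem 3(a), the data which have an optimal split observer with $k\geqslant1$ therefore form the set

$$
\mathfrak B_\nu:=\mathrm{Sp}(\nu)\,\mathfrak G_\nu,\qquad 
\mathfrak G_\nu:=\{d\in\mathfrak D_\nu:\ V_\nu(d)=V_{\nu-2}(d')+2ab\}. \tag{12}
$$

Let $\nu\geqslant4$. Given $d'$, choose any optimal split observer for it. Let $z'$ be the cost of that split observer as a polynomial in the data. At $d'$, define

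$$
Q':=\partial_{\Sigma_2'}z',\qquad G:=\tfrac12\partial_{S_2'}z',\qquad 
\mathcal R_b(U):=Q'U+bJUJ, \tag{13}
$$

where $U\in\mathbb R^{(\nu-2)\times2}$. The matrices $Q'$ and $G$ do not depend on $(F,Y,\Phi)$. The operator $\mathcal R_b$ is self-adjoint and commutes with the skew-adjoint operator $U\mapsto UJ$.

**Lemma 4.** *If $\nu\geqslant4$ and $d\in\mathfrak G_\nu$, then*

$$
b\Phi=aF^\top F, \tag{14}
$$

$$
\mathcal R_b(Y)=JG^\top FJ+aS_2'^\top F, \tag{15}
$$

$$
\langle S_2'^\top F,YJ\rangle=0. \tag{16}
$$

*Suppose also that $V$ is analytic near $d$ and that, with $\Psi:=\partial_{\Sigma_2}V$, the map $H\mapsto\Psi H+H^\top\Psi$ on $J\mathbb S_\nu$ has constant rank near $d$. Then*

$$
\langle F,S_2'U\rangle=0\qquad\text{for all }U\in\ker\mathcal R_b. \tag{17}
$$

**Proof.** The polynomial $z:=z'+2ab$ majorizes $V$ and equals it at $d$. By invariance of $V$, the function $t\mapsto z(e^{tH}d)$ has a minimum at $t=0$ for every $H\in J\mathbb S_\nu$.

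For $H=\mathrm{diag}(0,B)$, with $B\in\mathbb S_2$ traceless, its derivative is $2\langle b\Phi-aF^\top F,B\rangle$. Since $b\Phi-aF^\top F$ is itself traceless, (14) follows.

For $H=\left[\begin{smallmatrix}0&U\\JU^\top J&0\end{smallmatrix}\right]$, the variations are

$$
\begin{gathered}
\delta\Sigma_2'=UY^\top+YU^\top,\qquad \delta S_2'=-FJU^\top J,\\ 
\delta a=\langle JYJ,U\rangle,\qquad \delta b=-\langle S_2'^\top F,U\rangle.
\end{gathered}
$$

Hence $\delta z=2\langle\mathcal R_b(Y)-JG^\top FJ-aS_2'^\top F,U\rangle$, which proves (15).

Now apply Lemma 2 to the optimal split observer obtained by adjoining the last mode. Since $\epsilon$ can have either sign, $h$ vanishes identically. A symplectic change of the first $\nu-2$ observer variables preserves $F$, $\Phi$ and $S_2'Y$. Therefore, (10) and the block-diagonal form of $\Sigma$ give

$$
\lim_{\omega_k\to\infty}\omega_kh(\omega)=\tfrac12\langle F^\top F,J\widetilde\Phi\rangle-2\langle S_2'^\top F,YJ\rangle. \tag{18}
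$$

The first term is zero by (14), and (16) follows.

To prove (17), take $U\in\ker\mathcal R_b$. Let $d_t$ be obtained from $d$ by replacing $Y$ with $Y+tU$, and put $\Psi_t:=\Psi(d_t)$. Since $z-V$ is minimal at $d$, we have $\Psi_0=\mathrm{diag}(Q',bI_2)$. In particular, $V(d_t)$ has zero derivative at $t=0$.

By the constant rank assumption, $H_0:=\mathrm{diag}(0,J)$ extends to a smooth family $H_t\in J\mathbb S_\nu$ with $\Psi_tH_t$ antisymmetric. Thus $\mathrm{Tr}(C\Psi_tH_t)=0$ for the symmetric matrix

$$
C:=\begin{bmatrix}0&UJ\\-JU^\top&0\end{bmatrix}.
$$

Using $Q'U=-bJUJ$, we compute

$$
C\Psi_0J=b\begin{bmatrix}0&-U\\U^\top&0\end{bmatrix},\qquad 
H_0C=\begin{bmatrix}0&0\\U^\top&0\end{bmatrix}.
$$

The first matrix is antisymmetric and $\dot H_0\in J\mathbb S_\nu$, so $\mathrm{Tr}(C\Psi_0\dot H_0)=0$. Differentiation now gives

$$
0=\mathrm{Tr}(H_0C\dot\Psi_0)=\frac12\frac{d^2}{dt^2}V(d_t)\Big|_{t=0}.
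$$

Hence $V(d_t)=V(d)+O(t^3)$.

On the other hand, $z(d_t)=V(d)$. The function (10) is linear in $\Sigma$ and vanishes at $d$, so at $d_t$ it has the form $th_1(\omega)$. For fixed $\omega$, Lemma 2 yields a constant $c_0$ such that

$$
V(d_t)\leqslant V(d)+\epsilon th_1(\omega)+c_0\epsilon^2
$$

for small $t$ and $\epsilon$. Put $\epsilon=ct$, divide by $t^2$ and let $t\to0$. Then $ch_1(\omega)+c_0c^2\geqslant0$ for all $c\ne0$, so $h_1\equiv0$. Formula (18) gives $\langle S_2'^\top F,UJ\rangle=0$. This proves (17), because $U\mapsto UJ$ maps $\ker\mathcal R_b$ onto itself. ∎

Equations (14) and (15) express stationarity with respect to the choice of the fast mode. Equation (16) is the additional condition which will rule out such modes for generic data.

## 6 Plant-observer correlations for generic data

We use the following facts of semialgebraic geometry [2].

* Sets and functions defined by polynomial equations and inequalities, logical operations and real quantifiers are semialgebraic. In particular, so are $V_\nu$, $\mathfrak G_\nu$ and $\mathfrak B_\nu$.
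* A semialgebraic set has empty interior if and only if its dimension is less than that of the ambient space. It then lies in the zero set of a nonzero polynomial, and we call it *thin*.
* A semialgebraic map on an open set is real analytic outside a closed thin set.
* For a continuous semialgebraic map with domain $\mathfrak X$, the set $\mathfrak Y_j$ of points whose fibres have dimension $j$ is semialgebraic. Moreover, $\dim\mathfrak X=\max(j+\dim\mathfrak Y_j)$, where the maximum is over $j\geqslant0$ with $\mathfrak Y_j\neq\emptyset$.

**Lemma 5.** *For $\nu\geqslant2$, there is no nonempty open subset of $\mathfrak D_\nu$ at every point of which some observer with $L=0$ is optimal.*

**Proof.** Suppose there is such a set. The cost of an uncoupled observer is $\mathrm{Tr}(S_1P_1S_1^\top)$ plus a term independent of $S_1$. Hence a single observer $(0,M)$ remains optimal as $S_1$ varies in an open set. For this observer, (4) and (6) give

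$$
A^\top\mathcal Q_{12}+\mathcal Q_{12}JM-\mathcal Q_{12}=S_1^\top S_2,\qquad 
J\mathcal Q_{12}\mathcal P_{22}=P_1\mathcal Q_{12}J.
$$

The Sylvester operator in the first equation is invertible by admissibility. Since $S_2$ is injective, $\mathcal Q_{12}$ ranges over an open set. The second equation therefore implies $P_1^{-1}JU=UJ\mathcal P_{22}^{-1}$ for all $U\in\mathbb R^{n\times\nu}$.

Taking $U$ of rank one shows that every nonzero real vector is an eigenvector of $P_1^{-1}J$. Then $J$ is a multiple of the symmetric matrix $P_1$, a contradiction. ∎

The next lemma will show that (16) is generically independent of (14) and (15). It uses the condition

$$
\text{every eigenvalue of }A\text{ has multiplicity less than }p. \tag{19}
$$

The multiplicities are at most $n/2$, so (19) holds for every $K\succ0$ when $p>n/2$. It also holds for every $p\geqslant2$ when the plant frequencies are distinct.

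**Lemma 6.** *Suppose $2\leqslant\nu<p$ and (19) holds. Then there is no nonempty open subset of $\mathfrak D_\nu$ at every point of which some optimal observer has a symmetric matrix $S_1\mathcal P_{12}S_2^\top$.*

**Proof.** Suppose there is such a set. Shrink it to a product of balls on which $V$ is analytic and $S_1$ is injective on every complex eigenspace of $A$. The latter is possible by (19). At each point we use an optimal observer with the stated symmetry. Put

$$
A_\circ:=A-\tfrac12I,\qquad V^\circ:=V-\mathrm{Tr}(S_1P_1S_1^\top).
$$

By (7),

$$
\Gamma:=\tfrac12\partial_{S_1}V^\circ=S_1(\mathcal P_{11}-P_1)-S_2\mathcal P_{21}.
$$

We will show that $\Gamma=0$, and then that $L=0$.

The assumed symmetry makes $S_1\Gamma^\top$ and $(\partial_{S_2}V)S_2^\top$ symmetric. The latter property says that $V$ is locally invariant under $S_2\mapsto OS_2$, with $O\in\mathrm{SO}(p)$. Hence so is $\Gamma$.

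Take a unit vector $v\in\ker S_2^\top$ and put $u:=S_1^\top v$. The symmetry and the injectivity of $S_2$ give

$$
\mathcal P_{21}u=0,\qquad (\mathcal P_{11}-P_1)u=\Gamma^\top v. \tag{20}
$$

The plant block of (3) implies

$$
A_\circ(\mathcal P_{11}-P_1)+(\mathcal P_{11}-P_1)A_\circ^\top+JL\mathcal P_{21}+(JL\mathcal P_{21})^\top=0.
$$

Evaluating this quadratic form at $u$ yields $v^\top S_1A_\circ\Gamma^\top v=0$. Replacing $S_2$ with $OS_2$ shows that the same equality holds for $Ov$ whenever $O$ is close to $I$. These vectors fill an open part of the unit sphere, so $S_1A_\circ\Gamma^\top$ is antisymmetric.

For $B\in\mathbb R^{p\times p}$ and an integer $m\geqslant0$, consider the linear vector field $\mathcal V_{B,m}(S_1):=BS_1A_\circ^m$. The derivative of $V^\circ$ along it is $2\mathrm{Tr}(BS_1A_\circ^m\Gamma^\top)$. We have shown that this derivative vanishes identically for $m=0$, $B\in\mathbb A_p$, and for $m=1$, $B\in\mathbb S_p$.

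Vector fields annihilating $V^\circ$ are closed under Lie brackets. Up to sign, the bracket of $\mathcal V_{B,m}$ and $\mathcal V_{B',m'}$ is $\mathcal V_{[B,B'],m+m'}$. Commutators of traceless symmetric matrices span $\mathbb A_p$, and commutators of such matrices with elements of $\mathbb A_p$ span the traceless symmetric matrices. By induction,

$$
\mathrm{Tr}(BS_1A_\circ^m\Gamma^\top)=0 \tag{21}
$$

for all even $m$ with $B$ antisymmetric, and for all odd $m$ with $B$ symmetric and traceless.

Write $A_\circ=\sum_j\zeta_jC_j$, with distinct eigenvalues $\zeta_j$ and spectral projections $C_j$. Since $\mathrm{Re}\,\zeta_j=-\frac12$, the squares $\zeta_j^2$ are distinct and nonzero. The Vandermonde determinant, applied separately to even and odd $m$ in (21), gives $\mathrm{Tr}(BS_1C_j\Gamma^\top)=0$ for every traceless $B$.

Thus $S_1C_j\Gamma^\top$ is a multiple of $I_p$. Its rank is less than $p$ by (19), so it is zero. Injectivity of $S_1$ on the eigenspaces gives $C_j\Gamma^\top=0$ for all $j$, and hence $\Gamma=0$. Consequently, $V^\circ$, $\partial_{\Sigma_2}V$ and $\partial_\Pi V$ do not depend on $S_1$.

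Now keep the observer fixed and replace $S_1$ with $(I+tvv^\top)S_1$, for small $t>0$. This adds $(2t+t^2)\,\mathrm{diag}(uu^\top,0)$ to $S^\top S$. The cost increases by $(2t+t^2)u^\top\mathcal P_{11}u$, and $V$ increases by $(2t+t^2)u^\top P_1u$. The increments agree by (20), so the observer remains optimal.

By (7), its block $\mathcal Q_{22}$ is unchanged. In view of (4), this means that

$$
\int_0^\infty e^{-s}\,\big|u^\top(e^{s\mathcal A})_{12}\big|^2ds=0.
$$

Thus $u^\top(e^{s\mathcal A})_{12}\equiv0$, and differentiation at $s=0$ gives $u^\top JL=0$. By (7) again, $v^\top S_1J\,\partial_\Pi V=0$.

This equality holds for all $S_1$ in a ball, with $v$ and $\partial_\Pi V$ fixed. Hence $\lambda L\mathcal P_{22}L^\top=\partial_\Pi V=0$, and $L=0$ throughout the open set. This contradicts Lemma 5. ∎

## 7 Generic existence and uniqueness of optimal observers

We can now prove the main result. The minimization is over all admissible pairs $(L,M)$, and the penalty weight and discount horizon are arbitrary.

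**Theorem 7.** *Let $K\succ0$, $\Sigma_1\succ0$, $\lambda>0$ and $p\geqslant\nu\geqslant2$, and suppose (19) holds. There is a nonzero polynomial $\psi$ such that the following statements hold for every $d\in\mathfrak D_\nu$ with $\psi(d)\ne0$.*

*(a) Every minimizing sequence is bounded, and the optimal observers form a nonempty compact set. In particular, (3), (4) and (6) have admissible solutions, and the optimal observers are exactly those of least cost.*

*(b) All optimal observers have the same error moments $S\mathcal P$ and the same back-action moments $L\mathcal P_{22}L^\top$.*

*(c) If $p\geqslant n+\nu-1$, the optimal observer is unique and depends analytically on $d$. The Hessian of $\mathcal Z$ with respect to $(L,M)$ is positive definite at this observer.*

**Proof.** By Theorem 3(b), part (a) follows if $\mathfrak B_\nu$ is thin. We prove this by induction on even $\nu\leqslant p$. For $\nu=2$, it follows from Theorem 3(c) and Lemma 5.

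Let $\nu\geqslant4$, and suppose that $\mathfrak B_\nu$ has nonempty interior. It then contains an open ball on which $V$ is analytic and the rank in Lemma 4 is constant. Both properties are invariant under $\mathrm{Sp}(\nu)$. They therefore hold on the orbit $\mathfrak O\subset\mathfrak B_\nu$ of this ball, which is open and semialgebraic. Put $\mathfrak X:=\mathfrak G_\nu\cap\mathfrak O$.

By (12), the map $(g,d)\mapsto gd$ takes $\mathrm{Sp}(\nu)\times\mathfrak X$ onto $\mathfrak O$. The set $\mathfrak X$ is invariant under $\mathrm{Sp}(\nu-2)\times\mathrm{SO}(2)$, so each fibre contains a copy of this subgroup. The subgroup has codimension $2\nu-2$ in $\mathrm{Sp}(\nu)$. Since $(F,Y,\Phi)$ has $2p+2\nu-1$ independent entries,

$$
\dim\mathfrak X\geqslant\dim\mathfrak D_\nu-(2\nu-2)=\dim\mathfrak D_{\nu-2}+2p+1. \tag{22}
$$

We next estimate the fibres of the projection $d\mapsto d'$ on $\mathfrak X$. Fix $d'$ and an optimal split observer for it, thereby fixing $Q'$ and $G$. By (14), a point of the fibre is determined by $(F,a,Y)$.

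Since $U\mapsto JUJ$ is invertible, $\mathcal R_b$ is singular for only finitely many $b$. Consider one such $b>0$, and let $m:=\dim\ker\mathcal R_b$. By (17) and the injectivity of $S_2'$, the matrix $F$ lies on a sphere in a space of dimension $2p-m$. Given $(F,a)$, equation (15) leaves at most $m$ dimensions for $Y$. This part of the fibre has dimension at most

$$
(2p-m-1)+1+m=2p.
$$

Where $\mathcal R_b$ is invertible, (15) determines $Y$ from $(F,a)$. This part of the fibre has dimension at most $2p+1$. Substitute the resulting $Y$ into (16). The term containing $a$ vanishes because $U\mapsto\mathcal R_b^{-1}(U)J$ is skew-adjoint. What remains is

$$
\varphi(F):=\big\langle S_2'^\top F,\mathcal R_b^{-1}(JG^\top F)\big\rangle=0,\qquad b=\tfrac12|F|^2.
$$

The fibre can therefore have dimension $2p+1$ only if the rational function $\varphi$ is identically zero. In that case, for every $F=[f_1\ f_2]\ne0$,

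$$
0=\lim_{t\to\infty}\varphi(tF)=-\tfrac1b\mathrm{Tr}(F^\top S_2'G^\top FJ)
=\tfrac1b f_1^\top(S_2'G^\top-GS_2'^\top)f_2.
$$

Thus $S_2'G^\top$ is symmetric.

By (22), the set of $d'$ with fibres of dimension $2p+1$ has nonempty interior. By the induction hypothesis, it contains a nonempty open set disjoint from $\mathfrak B_{\nu-2}$. There the optimal split observers are ordinary observers. Their Gramians satisfy $G=S_2'\mathcal P_{22}-S_1\mathcal P_{12}$, so $S_1\mathcal P_{12}S_2'^\top$ is symmetric. This contradicts Lemma 6 in dimension $\nu-2<p$ and proves (a).

Enlarge the thin exceptional set so that $V$ is analytic outside it. Part (b) then follows from (7).

For (c), also exclude the thin set where $\mathrm{rank}\,S<N-1$. We use the following observation. Let $\theta=(L,M)$ be optimal, and let a nonzero direction $\delta\theta$ satisfy

$$
\delta\mathcal A\,\mathcal P+\mathcal P\,\delta\mathcal A^\top=0. \tag{23}
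$$

By (3), all observers on the line $\theta+t\,\delta\theta$ are admissible and have the same Gramian $\mathcal P$. By (5), their cost is a polynomial in $t$ of degree at most two. It has a minimum at $t=0$ and is not constant, by the compactness in (a). Hence it is strictly convex.

Suppose two distinct optimal observers have Gramians $\mathcal P$ and $\mathcal P^*$. By (b), $S(\mathcal P-\mathcal P^*)=0$. The difference thus has rank at most one and is semidefinite. So is $\mathcal P^{-1}-(\mathcal P^*)^{-1}$, and the trace identity (8) forces $\mathcal P=\mathcal P^*$. The difference of the observers then satisfies (23). Strict convexity on the line through them gives a contradiction.

Next suppose $\delta\theta\ne0$ is a null direction of the Hessian at the optimal observer. The function $\mathcal Z-V$ is nonnegative and analytic jointly in $(\theta,S)$, and vanishes at the point considered. Its joint Hessian is positive semidefinite, so its mixed derivative in $S$ and $\delta\theta$ vanishes. This means $S\,\delta\mathcal P=0$, and $\delta\mathcal P$ is again semidefinite.

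Differentiating the trace identity (8) gives $\langle\mathcal P^{-1}\Sigma\mathcal P^{-1},\delta\mathcal P\rangle=0$, so $\delta\mathcal P=0$. Differentiating (3) now gives (23), and strict convexity contradicts the choice of $\delta\theta$.

Finally, the unique minimizer is a semialgebraic function of $d$, and so is analytic outside a further thin set. Choose $\psi$ to vanish on all the excluded sets. ∎

The problem depends on $\lambda$ and $\Pi$ only through their product. If $\psi(d)\ne0$, then $c\mapsto\psi(S_1,S_2,\Sigma_2,c\Pi)$ has finitely many zeros. For such data, the conclusions of Theorem 7 therefore hold for all but finitely many penalty weights.

## 8 Global optimality for autonomous estimation error dynamics

For $n=\nu=p$ and nonsingular $S_1=S_2$, the observers with autonomous estimation error dynamics are those with $M=K$ and $L\in\mathbb S_n$ [13, Section 9]. More generally, fix $M\succ0$ and restrict $L$ to a linear subspace $\mathfrak L\subset\mathbb R^{n\times\nu}$. Stationarity then means that the first equation in (6) holds after orthogonal projection onto $\mathfrak L$.

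Put $R_0:=\mathrm{diag}(K,M)$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest eigenvalues of $\widehat\Sigma:=R_0^{1/2}\Sigma R_0^{1/2}$, and define

$$
\begin{gathered}
\kappa:=\sigma_+/\sigma_-,\qquad w:=\mathrm{Tr}(SR_0^{-1}S^\top),\\ 
\gamma:=2\|R_0\|\,\|K^{-1/2}\Pi^{-1/2}\|,\qquad 
\lambda_*:=576(N\kappa)^3w\gamma^2.
\end{gathered}
$$

The following result needs no genericity assumption.

**Theorem 8.** *Let $K\succ0$, $M\succ0$ and $d\in\mathfrak D_\nu$. For every $\lambda>0$, the cost attains its minimum over admissible $L\in\mathfrak L$. If $\lambda>\lambda_*$, then an admissible $L\in\mathfrak L$ is a minimizer if and only if it is stationary and its cost does not exceed that of $L=0$. In this range, the minimizer is unique, is analytic in $\lambda$, and tends to zero as $\lambda\to\infty$.*

**Proof.** With $M$ fixed, Lemma 1 makes the sublevel sets compact. Since $L=0$ is admissible, a minimizer exists.

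Put $\widehat L:=\Pi^{1/2}LM^{-1/2}$ and $\widehat{\mathcal P}:=R_0^{1/2}\mathcal PR_0^{1/2}$. The penalty becomes $\lambda\,\mathrm{Tr}(\widehat L\widehat{\mathcal P}_{22}\widehat L^\top)$. The error term is a linear functional of $\widehat{\mathcal P}$ whose modulus is at most $w\|\widehat{\mathcal P}\|$.

The matrix $R_0^{1/2}\mathcal AR_0^{-1/2}$ is the sum of a fixed antisymmetric matrix and a term, linear in $\widehat L$, of norm at most $\frac\gamma2|\widehat L|$. Accordingly, (3) takes the form

$$
(I-\mathcal K_0-\mathcal K_{\widehat L})\widehat{\mathcal P}=\widehat\Sigma,
$$

where $\mathcal K_0$ and $\mathcal K_{\widehat L}$ are the Lyapunov operators of these two terms. In the norm induced by $\|\cdot\|$, we have $\|\mathcal K_{\widehat L}\|\leqslant\gamma|\widehat L|$. Also, $\|(I-\mathcal K_0)^{-1}\|\leqslant1$, because this inverse is an average of orthogonal conjugations.

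Consider the ball $\gamma|\widehat L|\leqslant r:=1/(24N\kappa)$. Its points are admissible, and the full inverse has norm at most $2$. Along a line with $|\delta\widehat L|=1$, differentiation gives

$$
\|\widehat{\mathcal P}\|\leqslant2\sigma_+,\qquad 
\|\delta\widehat{\mathcal P}\|\leqslant4\gamma\sigma_+,\qquad 
\|\delta^2\widehat{\mathcal P}\|\leqslant16\gamma^2\sigma_+.
$$

By (8), $\widehat{\mathcal P}\succcurlyeq\frac{\sigma_-}NI$. For $\lambda>\lambda_*$, it follows that

$$
\delta^2\mathcal Z\geqslant\lambda\Big(\frac{2\sigma_-}N-16\sigma_+(r+r^2)\Big)-16w\gamma^2\sigma_+
\geqslant\frac{\lambda\sigma_-}N-16w\gamma^2\sigma_+>0.
$$

Thus the cost is strictly convex on the ball.

The cost at $L=0$ is at most $w\sigma_+$. By (8), every admissible $L$ of no greater cost satisfies

$$
\gamma^2|\widehat L|^2\leqslant N\kappa w\gamma^2/\lambda<r^2.
$$

All such points lie in the interior of the ball, which contains at most one stationary point. This proves the equivalence, uniqueness and convergence to zero. Analyticity follows from the implicit function theorem. ∎

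A continuous branch of stationary points which tends to $L=0$ as $\lambda\to\infty$ lies in this ball for large $\lambda$. It agrees with the minimizer there, and so cannot reach the boundary while $\lambda>\lambda_*$. The homotopy of [13, Section 9] therefore computes the global minimizer in its class throughout this range.

## 9 Conclusion

We have shown that the first-order equations of [13] generically have a globally optimal solution when $K\succ0$, the observer output matrix is injective and (19) holds. For $p\geqslant n+\nu-1$, this minimizer is generically unique and nondegenerate. For exceptional data, the only obstruction to existence is the appearance of uncoupled infinitely fast modes, and Example 1 shows that it occurs.

The exceptional polynomial has not been computed. Theorem 7 therefore does not decide existence for a prescribed structured family of data, whereas Theorems 3 and 8 have no exceptional set. Generic existence for $p<\nu$ and generic uniqueness for $\nu\leqslant p<n+\nu-1$ are not settled here.
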